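\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\cv}{\circledast}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Identifiability in the single/multi-shape CLD-to-PSD problem\\ with unknown scale-invariant kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that recover a Particle Size Distribution (PSD) from a Chord Length Distribution (CLD) start from a kernel, obtained by modeling or by calibration. We show that, for growing crystals, a scale-invariant kernel can instead be determined from the measurement itself. Sizes are assumed bounded, and the size-bias exponent of the probe is assumed known.

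In the multi-shape case with size-independent growth, the CLD on a time interval determines the number of clusters and their growth rates. Up to constant factors and above the detection threshold, it also determines the PSD, the kernel and the time-varying gain of each cluster. Shapes are arbitrary, and nucleation and dissolution are allowed. We assume that the clusters are distinct and present throughout, that the rates are neither zero nor proportional on any subinterval, and that no PSD is self-similar. Proportional rates and self-similar PSDs both give counterexamples.

In the single-shape case, with constant gain and without nucleation or threshold, two CLDs give the PSD and the kernel by an explicit recursion. From a time interval, recovery of the PSD is H\"older stable under polynomial lower bounds on Mellin transforms, and uniqueness persists for an unknown analytic sublinear size-dependent growth law.
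\end{abstract}

\noindent\textbf{Keywords:} Particle Size Distribution, Chord Length Distribution, polymorphism, identifiability, blind deconvolution.

\section{Introduction}

The state that one wants to monitor in a crystallizer is the Particle Size Distribution (PSD) of each solid phase. In situ probes, such as the Focused Beam Reflectance Measurement, deliver something else: one Chord Length Distribution (CLD), to which all the phases contribute. The two are linked by a kernel, which gives the chords produced by a particle of a given size.

Obtaining this kernel is a central difficulty of the subject. It has been computed for various idealized solids \cite{LW,WHM,Ag15,BS20}, sometimes with an aspect ratio that is fitted to the data or read from images \cite{Ag15,Ag16}. The CLD-to-PSD map can also be learned from calibration samples \cite{Iri}. When neither route is practical, kinetic models are fitted directly to the CLD, without recovering the PSD \cite{AlM}. For one known shape, uniqueness of the PSD is proved in \cite{BASG} for spheres and in \cite{BS20} for spheroids; see \cite{JJV} for planar sections of a known convex body.

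Less is known when several shapes coexist. Brivadis and Sacchelli \cite{BS20} had the idea of separating them by means of the population balance equation. They proved observability for two clusters, made of spheres and of prolate spheroids, with $H^2$ PSDs and proportional growth rates. In \cite{BS21} they treated further pairs of spheroids and power-law growth. In both papers the number of clusters, the kernels and the growth rates are given, and the gain of the probe is constant. These quantities are hard to know in advance, especially for a metastable or unexpected polymorph.

In this paper, we prove that none of them needs to be known when the growth rates are not proportional. Of the geometry we keep only scale invariance, with a known size-bias exponent (section~\ref{sec:model}). Each cluster then has an arbitrary unknown chord law, a PSD with bounded support, a continuous size-independent growth rate and a continuous gain. Our main result, Theorem~\ref{th:main} in section~\ref{sec:multi}, states that the CLD on an arbitrarily short time interval determines all these objects, for any number of distinct clusters. Uniqueness holds above the detection threshold and up to two constants per cluster, among models whose rates are neither zero nor proportional on any subinterval. The only PSDs excluded are the self-similar ones, $\delta_{R(t)}$ and $(R(t)-r)_+^{\alpha-1}$, for which the conclusion can fail. For positive proportional rates and constant gains, which is the regime of \cite{BS20}, unknown kernels cannot be identified in general. We describe exactly what is determined there when the threshold is zero.

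Before that, section~\ref{sec:single} treats one cluster with constant gain, without nucleation or threshold. We obtain an explicit inversion from two CLDs, a conditional H\"older estimate, and uniqueness under an unknown analytic sublinear growth law.

Several of our tools come from other fields. The representation of a measured length as a product of a size and a shape factor is standard in stereology \cite{JJV}. Under growth it becomes a regression with random coefficients. Propositions~\ref{prop:two} and~\ref{prop:prop} are moment arguments of the kind used for such regressions \cite{BH}, in tomography \cite{Str} and in ensemble observability \cite{ZWEA}. The common-zero argument of Theorem~\ref{th:size} is borrowed from blind channel identification \cite{XLTK}. Deconvolution with an unknown noise law is known to be possible with an auxiliary noise sample \cite{BJS} or with multivariate observations \cite{GLL}; neither is available here. The proof of the main theorem, in appendix~\ref{app}, computes in a convolution algebra in the manner of Mikusi\'nski's operational calculus \cite{Mik}. Its new step is a classification of the ways in which the longest chords of two growing populations can cancel.

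\paragraph{Notations.}
For a measure or distribution $a$ on $(0,\infty)$, we set $\tp a=\sup\supp a$, with $\tp 0=0$. The multiplicative convolution $a\cv b$ is the image of $a\otimes b$ under $(x,r)\mapsto xr$. The norm $\|a\|_*$ is the supremum of $|\int\varphi\dd a|$ over $1$-Lipschitz functions $\varphi$ bounded by $1$. On $\R$ we define $\chi_0=\delta_0$ and $\chi_\alpha=(-y)_+^{\alpha-1}\dd y$ for $\alpha>0$. Intervals have nonempty interior. A subset of an interval is residual if its complement is meagre.

\section{From PSD to CLD for arbitrary shapes}\label{sec:model}

\subsection{From particle geometry to chord law}

A cluster consists of particles $rS$, where $r>0$ is the size and $S$ is a random solid of bounded diameter. The law of $S$, which includes its orientation, depends neither on $r$ nor on time. The solid need not be convex, and its orientation need not be uniform.

We assume that the response of the probe is \emph{scale invariant}: a particle of size $r$ produces on average
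\begin{equation}\label{eq:scale}
\kappa\, r^\beta\mu(A/r)
\end{equation}
chords with length in a set $A$. The finite measure $\mu$ is the \emph{chord law} and $\kappa>0$ is the \emph{gain}. The exponent $\beta\geq0$ is known and common to all clusters. Its usual value is $\beta=1$, since a particle is hit with probability proportional to its size \cite{Ag15}.

The spheroid model of \cite{BS20} has the form \eqref{eq:scale} with $\beta=0$. There, a spheroid of unit radius and aspect ratio $\eta$ gives the chord length
\begin{equation}\label{eq:spheroid}
2\sqrt{\frac{1-U^2}{\alpha_\eta(\phi,\theta)}},\qquad
\alpha_\eta(\phi,\theta)=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi,
\end{equation}
where $U$ is uniform on $[0,1]$ and $(\phi,\theta)$ is an independent uniform point of the sphere.

A constant factor can be moved between $r$ and $S$. We fix it by requiring $\tp\mu=1$. Thus $r$ is the longest chord that particles of size $r$ can produce.

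\subsection{From population balance to measured CLD}

Fix a time window $[0,T]$ and a threshold $\rmin\geq0$. Only chords longer than $\rmin$ are recorded. Particles of size at most $\rmin$ are then invisible, and we assume nothing about them.

\begin{definition}\label{def:model}
A \emph{cluster} is a quadruple $(\mu,\psi,G,\kappa)$ with the following properties.
\begin{itemize}
\item The chord law $\mu$ is a finite nonnegative measure on $(0,1]$ with $\tp\mu=1$.
\item The growth rate $G:[0,T]\to\R$ and the gain $\kappa:[0,T]\to(0,\infty)$ are continuous.
\item The PSDs $\psi(t)$ are nonzero nonnegative measures on $(\rmin,\infty)$, with uniformly bounded masses and supports. They are vaguely continuous in $t$ and satisfy, as distributions,
\begin{equation}\label{eq:pbe}
\partial_t\psi+G(t)\,\partial_r\psi=0\quad\text{on }(0,T)\times(\rmin,\infty).
\end{equation}
\end{itemize}
A \emph{model} is a finite family of clusters $(\mu_i,\psi_i,G_i,\kappa_i)_{1\leq i\leq N}$. Its CLD is the measure
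\begin{equation}\label{eq:cld}
q(t)=\sum_{i=1}^N\kappa_i(t)\,\mu_i\cv\big(r^\beta\psi_i(t)\big)\quad\text{on }(\rmin,\infty).
\end{equation}
\end{definition}

No boundary condition is imposed at $\rmin$, so nucleation at or below the threshold is arbitrary. Negative rates describe dissolution. The gains account for drift of the probe, dilution and size-independent withdrawal. They also cover the case where only the normalized CLD is known. Dividing \eqref{eq:cld} by $\ell^\beta$, where $\ell$ is the chord length, gives
\begin{equation}\label{eq:reduced}
\ell^{-\beta}q(t)=\sum_{i=1}^N\kappa_i(t)\,(x^{-\beta}\mu_i)\cv\psi_i(t).
\end{equation}

For a cluster, let $\gamma(t)=\int_0^tG$ and $R(t)=\tp\psi(t)>\rmin$. By \eqref{eq:pbe}, for every test function $\varphi$,
\begin{equation}\label{eq:char}
t\longmapsto\int\varphi\big(r-\gamma(t)\big)\,\psi(t,\mathrm{d}r)
\end{equation}
is constant as long as $\gamma(t)+\supp\varphi$ stays in $(\rmin,\infty)$. Hence $R-\gamma$ is locally constant, and $\dot R=G$.

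\section{Inversion without a kernel in the single-shape case}\label{sec:single}

In this section $N=1$, $\rmin=0$ and $\beta\leq1$. There is no nucleation: $\psi(t)$ is a probability measure supported in a fixed compact subset of $(0,\infty)$. The gain is constant and is absorbed in $\mu$. (If $\beta=0$, a varying gain is removed by normalizing $q(t)$.) For $\re p\geq\beta$, equation \eqref{eq:reduced} becomes
\begin{equation}\label{eq:mellin}
Y(p,t):=\int\ell^{p-\beta}q(t,\mathrm{d}\ell)=m(p)F(p,t),
\end{equation}
in terms of the Mellin transforms
\[
m(p)=\int x^{p-\beta}\mu(\mathrm{d}x),\qquad F(p,t)=\int r^p\psi(t,\mathrm{d}r).
\]

\subsection{Estimation of the PSD from two CLDs}

One CLD cannot determine both factors in \eqref{eq:mellin}, because it is always explained by particles of a single size and a suitable chord law. Two CLDs can.

\begin{proposition}\label{prop:two}
Assume that $\Delta=\gamma(t_1)-\gamma(t_0)>0$, and let $\rho_n=Y(n,t_1)/Y(n,t_0)$ for $n\geq1$. Then $\rho_n>1$, and the moments $a_n=\int(r/\Delta)^n\psi(t_0,\mathrm{d}r)$ satisfy
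\begin{equation}\label{eq:rec}
a_0=1,\qquad a_n=\frac1{\rho_n-1}\sum_{j=0}^{n-1}\binom nj a_j.
\end{equation}
The CLDs $q(t_0)$ and $q(t_1)$ determine $\Delta$, $\psi(t_0)$, $\psi(t_1)$ and $\mu$.
\end{proposition}

\begin{proof}
The factor $m(n)>0$ cancels in $\rho_n$, and $\psi(t_1)$ is the translate of $\psi(t_0)$ by $\Delta$. Hence $\rho_na_n=\sum_{j\leq n}\binom nja_j$, which gives $\rho_n>1$ and \eqref{eq:rec}. Moreover $\Delta=\tp q(t_1)-\tp q(t_0)$. A finite measure with bounded support is determined by its moments. This applies first to $\psi(t_0)$, and then to $x^{1-\beta}\mu$, whose moments are $Y(n,t_0)/F(n,t_0)$, $n\geq1$.
\end{proof}

For instance, the squared coefficient of variation of $\psi(t_0)$ is $(\rho_1^2-\rho_2)/(\rho_2-1)$, whatever the shape of the crystals.

\subsection{Stability analysis}

Recovering a measure from its moments is severely ill-posed, so \eqref{eq:rec} is useful only for small $n$. Nevertheless, ignorance of the kernel does not force a logarithmic modulus of continuity.

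The end of a support is not stable under perturbations. In this subsection we therefore fix the unit of size by $G(0)=1$ rather than by $\tp\mu=1$. Let $\mathcal C_M$ be the class of clusters such that $G(0)=1$, $G$ is $M$-Lipschitz, every $\psi(t)$ is supported in $[1/M,M]$, and $\mu$ is a measure on $(0,M]$ of mass at most $M$.

\begin{theorem}\label{th:stab}
Fix a cluster in $\mathcal C_M$. Assume that, for some $\sigma\geq1$, $d\geq0$ and $c>0$,
\begin{equation}\label{eq:lower}
|F(p,0)|\geq c|p|^{-d}\ \text{ if }\sigma\leq\re p\leq\sigma+1,\qquad
|m(p)|\geq c|p|^{-d}\ \text{ if }\re p=\sigma+1.
\end{equation}
Let $n>3d+3$ be an integer. There is a constant $C$ such that every cluster in $\mathcal C_M$, with PSD $\tilde\psi$ and CLD $\tilde q$, satisfies
\[
\|\psi(0)-\tilde\psi(0)\|_*\leq C\varepsilon^{1/(2n)},\qquad
\varepsilon=\sup_{0\leq t\leq T}\|q(t)-\tilde q(t)\|_*.
\]
\end{theorem}

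\begin{proof}
It suffices to argue with any upper bound $\varepsilon>0$ for the supremum, and we may assume $\varepsilon\leq\min(1,T^2)$.

Let $\re p=\sigma+1$. The function $\ell^{p-\beta}$ has Lipschitz norm at most $C|p|$ on $[0,M^2]$, so $|Y-\tilde Y|(p,t)\leq C|p|\varepsilon$. Next,
\[
\partial_tY(p,t)=p\,G(t)\,m(p)F(p-1,t)
\]
is $C|p|^2$-Lipschitz in $t$, and so is $\partial_t\tilde Y$. A difference quotient of step $\sqrt\varepsilon$ gives $|\partial_t(Y-\tilde Y)|(p,0)\leq C|p|^2\sqrt\varepsilon$. From now on $t=0$. For $\re p=\sigma$, we have shown that both
\[
m(p+1)F(p+1)-\tilde m(p+1)\tilde F(p+1)\quad\text{and}\quad
m(p+1)F(p)-\tilde m(p+1)\tilde F(p)
\]
are bounded by $C|p|\sqrt\varepsilon$. Multiply them by the bounded factors $\tilde F(p)$ and $\tilde F(p+1)$ respectively, and subtract. This eliminates $\tilde m$. By \eqref{eq:lower}, the quotient $\lambda=\tilde F/F$ satisfies
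\begin{equation}\label{eq:period}
|\lambda(p+1)-\lambda(p)|\leq C|p|^{3d+1}\sqrt\varepsilon\qquad(\re p=\sigma).
\end{equation}

On the strip $\sigma\leq\re z\leq\sigma+1$, the function $\lambda$ is holomorphic and of polynomial growth. For $p=\sigma+\frac12+i\xi$, the residue theorem applied to $\pi^2\lambda(z)/\sin^2\pi(z-p)$ gives
\[
\lambda'(p)=\frac\pi2\int_\R\frac{\lambda(\sigma+1+is)-\lambda(\sigma+is)}{\cosh^2\pi(s-\xi)}\dd s.
\]
Insert \eqref{eq:period} and integrate in $\xi$. Since $F$ is bounded on the strip, with $\lambda_0=\lambda(\sigma+\frac12)$ we get
\[
|\tilde F(p)-\lambda_0F(p)|\leq C|p|^{3d+2}\sqrt\varepsilon\qquad(\re p=\sigma+\tfrac12).
\]

Let $\varphi\in C^n$ be supported in $[1/(2M),2M]$. Fourier inversion in $\log r$ gives $\varphi(r)=\int\hat\varphi(\xi)r^{\sigma+1/2+i\xi}\dd\xi$, with $|\hat\varphi(\xi)|\leq C\|\varphi\|_{C^n}(1+|\xi|)^{-n}$. Therefore
\[
\Big|\int\varphi\dd\big(\tilde\psi(0)-\lambda_0\psi(0)\big)\Big|\leq C\sqrt\varepsilon\,\|\varphi\|_{C^n}.
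\]
Taking $\varphi=1$ on $[1/M,M]$ shows that $|1-\lambda_0|\leq C\sqrt\varepsilon$, so $\lambda_0$ may be replaced by $1$. Mollifying a bounded Lipschitz function at scale $h\leq1$ and cutting it off, we find $\|\psi(0)-\tilde\psi(0)\|_*\leq C(h+\sqrt\varepsilon\,h^{1-n})$. Choose $h=\varepsilon^{1/(2n)}$.
\end{proof}

\begin{remark}
Condition \eqref{eq:lower} concerns only the true cluster. Suppose that some distributional derivative $\nu$ of $\psi(0)$, of order $j\geq0$, is a finite measure with an atom at $R(0)$. A density of bounded variation with a sharp upper sieve cut is an example. Then
\[
(p+1)\cdots(p+j)\,F(p,0)=(-1)^j\int r^{p+j}\nu(\mathrm{d}r),
\]
and the atom dominates the integral when $\re p$ is large. So the first bound holds for all large $\sigma$. The same criterion applies to $\mu$.

For the spheroids \eqref{eq:spheroid}, $m(p)$ is, up to scaling, the product of the Beta function $B(\frac12,1+\frac p2)$ and $\mathbb E\,\alpha_\eta^{-p/2}$. The first factor has no zeros and has order $|p|^{-1/2}$. If $\eta\neq1$, the critical set of $\alpha_\eta$ consists of a great circle and two points, all nondegenerate in the normal directions. By stationary phase, the second factor also has order $|p|^{-1/2}$ at infinity in each vertical strip. So the second bound holds for all $\sigma$ outside a discrete set.
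\end{remark}

\subsection{Unknown size-dependent growth}

We return to the normalization $\tp\mu=1$, and replace \eqref{eq:pbe} by
\begin{equation}\label{eq:pbeh}
\partial_t\psi+G(t)\,\partial_r\big(h(r)\psi\big)=0.
\end{equation}
Here $G$ is positive and continuous, $h:(0,\infty)\to(0,\infty)$ is real-analytic, and $h(r)/r\to0$ as $r\to\infty$. Both functions are unknown.

\begin{theorem}\label{th:size}
If two such clusters have the same CLD on $[0,T]$, then $\tilde\mu=\mu$ and $\tilde\psi=\psi$. If $\supp\psi(0)$ is infinite, then also $\tilde G(t)\tilde h(r)=G(t)h(r)$ for all $t$ and $r$.
\end{theorem}

\begin{proof}
We first show that the entire functions $F(\cdot,t)$, $t\in[0,T]$, have no common zero. The flow $\Phi_s$ of $h$ exists for all $s\geq0$, and
\[
F(p,t)=H(p,\gamma(t)),\qquad H(p,s)=\int\Phi_s(r)^p\,\psi(0,\mathrm{d}r).
\]
Since $H$ is real-analytic in $s$, a common zero $p$ would satisfy $H(p,s)=0$ for all $s>0$. Let $r_0=\min\supp\psi(0)$. Each $r\in\supp\psi(0)$ equals $\Phi_{s'}(r_0)$ for some $s'$ in a fixed bounded interval, and $\Phi_s(r_0)\to\infty$. Therefore
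\[
\log\frac{\Phi_s(r)}{\Phi_s(r_0)}=\int_s^{s+s'}\frac{h(\Phi_v(r_0))}{\Phi_v(r_0)}\dd v\longrightarrow0
\]
uniformly in $r$ as $s\to\infty$. Thus $H(p,s)/\Phi_s(r_0)^p\to1$, a contradiction.

By \eqref{eq:mellin}, the meromorphic function $\lambda=\tilde F(\cdot,t)/F(\cdot,t)$ equals $m/\tilde m$ on a half-plane, so it does not depend on $t$. By the first step, applied to both clusters, it has neither poles nor zeros. Since $F$ and $\tilde F$ have exponential type, Hadamard's factorization theorem gives $\lambda(p)=e^{Ap+B}$. As $\lambda(0)=1$ and $\lambda>0$ on $\R$, we have $\lambda(p)=e^{Ap}$ with $A$ real. So $\tilde\psi(t)$ is a dilate of $\psi(t)$. Both have the same top as $q(t)$, hence they are equal. Then $\tilde m=m$ and $\tilde\mu=\mu$.

Finally, subtract the two equations \eqref{eq:pbeh}. The compactly supported measure $(Gh-\tilde G\tilde h)\psi(t)$ has zero derivative, so it vanishes. An analytic function that vanishes on an infinite compact subset of $(0,\infty)$ is zero.
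\end{proof}

\section{Identifiability without kernels in the multi-shape case}\label{sec:multi}

We now return to the full generality of Definition~\ref{def:model}. The chord laws no longer cancel in ratios of moments, and the gains and nucleation rates add unknown functions of time.

\subsection{Main result}

A model is \emph{admissible} if there is no subinterval of $[0,T]$ on which one of its growth rates vanishes identically, or two of them are proportional.

This condition is natural for polymorphs, which have different solubilities $C_i^*$. Consider an isothermal process with solute concentration $C(t)$ and the usual laws $G_i=k_i(C-C_i^*)^{n_i}$, where $k_i,n_i>0$. The logarithmic derivative of $G_i/G_j$ with respect to $C$ is $n_i/(C-C_i^*)-n_j/(C-C_j^*)$, which has at most one zero. The model is therefore admissible whenever $C(t)$ is constant on no interval.

Two clusters are \emph{distinct} unless their chord laws are proportional near $1$ and, at some time, they have both equal growth rates and proportional PSDs. A cluster is \emph{self-similar} on an interval $J$ if, for some $c>0$ and $\alpha\geq0$,
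\[
\psi(t)=c\,\chi_\alpha\big(\cdot-R(t)\big)\quad\text{on }(\rmin,\infty),\qquad t\in J.
\]

\begin{theorem}\label{th:main}
Let $(\mu_i,\psi_i,G_i,\kappa_i)_{i\leq N}$ and $(\tilde\mu_j,\tilde\psi_j,\tilde G_j,\tilde\kappa_j)_{j\leq\tilde N}$ be admissible models, with the same $\beta$ and $\rmin$, that have the same CLD on $[0,T]$. Assume that the clusters of the first model are pairwise distinct, and that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item no cluster of the first model is self-similar on any interval;
\item all the gains of both models are constant.
\end{enumerate}
Then $\tilde N=N$. After relabeling, there are constants $a_i,c_i>0$ such that
\[
\tilde G_i=G_i,\qquad\tilde\psi_i=a_i\psi_i,\qquad\tilde\kappa_i=\frac{\kappa_i}{a_ic_i}\qquad\text{on }[0,T],
\]
and $\tilde\mu_i=c_i\mu_i$ on $(\rmin/\max_tR_i(t),1]$.
\end{theorem}

The proof is given in appendix~\ref{app}. No stronger conclusion is possible: the constants $a_i,c_i$ cancel in \eqref{eq:cld}, and the rest of $\mu_i$ produces only chords below the threshold. If $\rmin=0$, all the normalized PSDs and chord laws are determined entirely.

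\begin{remark}
Since $\psi_i$ is determined up to a constant, so is its flux through $\rmin$, that is, the nucleation rate. One more scalar measurement can give the polymorphic composition. In a batch with $\rmin=0$, the solid concentration is $\sum_iv_i\int r^3\psi_i(t,\mathrm{d}r)$, where the constants $v_i$ depend on the unknown densities and shapes. If these third moments are linearly independent functions of time, the CLD and the solid concentration determine each term of the sum.
\end{remark}

\begin{remark}
The theorem also covers growth laws $\dot r=G_i(t)r^{1-\nu}$ with a common known exponent $\nu>0$. Indeed, the variables $r^\nu$ and $\ell^\nu$ satisfy \eqref{eq:pbe}--\eqref{eq:cld}, with rates $\nu G_i$ and exponent $\beta/\nu$. Self-similarity is then understood in these variables.
\end{remark}

\subsection{The two obstructions}

\paragraph{Self-similar PSDs.}
Let $b_\alpha$ be the restriction of $\chi_\alpha(\cdot-1)$ to $(0,\infty)$. Then, on $(0,\infty)$,
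\begin{equation}\label{eq:hom}
\chi_\alpha(\cdot-R)=R^\alpha\,\delta_R\cv b_\alpha.
\end{equation}
Hence the clusters
\[
\big(\mu,\ \chi_\alpha(\cdot-R),\ G,\ \kappa\big)\qquad\text{and}\qquad
\big(\mu\cv(x^\beta b_\alpha),\ \delta_R,\ G,\ \kappa R^\alpha\big)
\]
have the same CLD. For $\alpha>0$ their PSDs are not proportional. So Theorem~\ref{th:main} fails if both (a) and (b) are dropped, even for $N=1$.

\paragraph{Proportional growth rates.}
Let $\rmin=0$, let the gains be constant, and let all the rates be positive multiples of one positive function $G$. Rescale the size of each cluster so that its rate is $G$, giving up the normalization $\tp\mu_i=1$, and absorb the gains in the chord laws.

\begin{proposition}\label{prop:prop}
Two such models, with the same $G$, have the same CLD on $[0,T]$ if and only if
\[
\sum_i\mu_i\otimes\psi_i(t)=\sum_j\tilde\mu_j\otimes\tilde\psi_j(t)\qquad\text{for all }t\in[0,T].
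\]
\end{proposition}

\begin{proof}
Sufficiency is clear. Conversely, let $\Lambda(t)$ be $x^{-\beta}$ times the difference of the two sides. Let $\Lambda_n(t)$ be the image of $x^n\Lambda(t)$ under $(x,r)\mapsto\ell=xr$. Then $\Lambda_0=0$ by \eqref{eq:reduced}, and $\partial_t\Lambda_n=-G\,\partial_\ell\Lambda_{n+1}$ by \eqref{eq:pbe}. The supports are bounded, so $\Lambda_n=0$ for all $n$ by induction. Thus $\Lambda(t)$ annihilates $x^n\varphi(xr)$ for every test function $\varphi$ on $(0,\infty)$. By the Weierstrass theorem it annihilates $\zeta(x)\varphi(xr)$ for every continuous $\zeta$. Hence $\Lambda(t)=0$.
\end{proof}

This tensor does not determine its terms. For example, take $G_1=G_2$ and non-proportional PSDs with $\psi_2\geq\psi_1$. Then
\[
\mu_1\otimes\psi_1+\mu_2\otimes\psi_2=(\mu_1+\mu_2)\otimes\psi_1+\mu_2\otimes(\psi_2-\psi_1),
\]
and $\psi_2-\psi_1$ is proportional to neither PSD. So admissibility cannot be dropped either.

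\section{Conclusion}

For a scale-invariant probe and size-independent growth, the CLD contains its own calibration. If the growth rates are admissible and the PSDs are not self-similar, it determines any number of distinct clusters together with their kernels, rates and gains, up to constants and above the threshold. For the design of experiments, this suggests varying the supersaturation, since constant growth rates lead to the ambiguity of Proposition~\ref{prop:prop}.

The multi-shape theorem is a uniqueness result for exact data. We have proved an inversion formula and a stability estimate only for one cluster. Multi-shape stability, probes with an intrinsic optical length scale, and agglomeration or breakage above the threshold are not treated here.

\appendix

\section{Identifiability analysis}\label{app}

We prove Theorem~\ref{th:main} by following the longest chord on which the contributions of two clusters differ. We show that it moves at a constant multiple of their growth rate, even when the gains vary. Clusters with other growth rates then cannot compensate for the difference.

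\subsection{A convolution algebra}

Let $\mathcal A$ be the space of real distributions on $(0,\infty)$ with finite top. It is a commutative algebra for $\cv$, with unit $\delta_1$. In this appendix we write $ab$ for $a\cv b$. Clearly $\tp(a+b)\leq\max(\tp a,\tp b)$, with equality if the two tops differ.

The Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Hor} states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports. Applied in the variable $\log r$, after cutting off the factors away from their tops, it gives
\begin{equation}\label{eq:titch}
\tp(ab)=\tp a\cdot\tp b,\qquad a,b\in\mathcal A.
\end{equation}

Let $a^-$ denote the product of $a$ by the function $1/r$. The map $a\mapsto a^-$ is an automorphism of $\mathcal A$ that preserves tops. Let $P\in\mathcal A$ be the distribution $\varphi\mapsto\varphi'(1)$. Then
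\begin{equation}\label{eq:P}
\tp P=1,\qquad Pa=-\partial_r(ra),\qquad Pa^-=-\partial_ra,\qquad P^-=P-\delta_1.
\end{equation}

\begin{lemma}\label{lem:prop}
Let $a,b\in\mathcal A$ and $0<\vartheta<1$. If $\tp b=1$ and $\tp(a^-b-ab^-)\leq\vartheta$, then $a$ is a constant multiple of $b$ on $(\sqrt\vartheta,\infty)$.
\end{lemma}

\begin{proof}
Set $a_j=r^{-j}a$, $b_j=r^{-j}b$ and $D_{jn}=a_jb_n-b_ja_n$ for integers $j,n\geq0$. Applying the automorphism $j$ times to the hypothesis gives $\tp D_{j+1,j}\leq\vartheta$. We have
\[
b_lD_{jn}=b_nD_{jl}+b_jD_{ln}.
\]
By \eqref{eq:titch} and induction on $|j-n|$, it follows that $\tp D_{jn}\leq\vartheta$ for all $j,n$. In other words, for every test function $\varphi$ on $(\vartheta,\infty)$,
\[
\big\langle\varphi(xy)\,(a\otimes b-b\otimes a),\ x^{-j}y^{-n}\big\rangle=0.
\]
This distribution has compact support in $(0,\infty)^2$, and polynomials in $1/x,1/y$ are dense in $C^\infty((0,\infty)^2)$. Hence $a\otimes b=b\otimes a$ on $\{xy>\vartheta\}$. Choose a test function $\zeta$ on $(\sqrt\vartheta,\infty)$ with $\langle b,\zeta\rangle=1$. Testing in $y$ gives $a=\langle a,\zeta\rangle b$ on $(\sqrt\vartheta,\infty)$.
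\end{proof}

\subsection{Cancellation between two clusters}

A \emph{profile} is a signed Radon measure $f$ on $\R$ with $\sup\supp f=0$. For a measure $g$ on $\R$, let $g_\tau$ be the restriction of $g(\cdot-\tau)$ to $(0,\infty)$. If $f$ is a profile and $\tau>0$, then $\tp f_\tau=\tau$. The family $f_\tau$ is weakly smooth in $\tau$, and $\partial_\tau f_\tau=Pf_\tau^-$ by \eqref{eq:P}.

In the next two lemmas, $\mu,\tilde\mu\in\mathcal A$ have top $1$, $f$ and $\tilde f$ are profiles, $J\subset(0,\infty)$ is an open interval, and $k:J\to(0,\infty)$ is continuous. We study
\[
E_\tau=\mu f_\tau-k(\tau)\,\tilde\mu\tilde f_\tau,\qquad\tau\in J,
\]
which always satisfies $\tp E_\tau\leq\tau$.

\begin{lemma}\label{lem:cancel}
Assume that $\tp E_\tau<\tau$ on a non-meagre subset of $J$. Then, on some subinterval, one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $k$ is constant. For some $c\neq0$, $\tilde\mu=c\mu$ near $1$ and $f=ck\tilde f$ near $0$.
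\item There are $C>0$ and distinct $\alpha,\tilde\alpha\geq0$ such that $k(\tau)=C\tau^{\alpha-\tilde\alpha}$. Near $0$, $f$ and $\tilde f$ are nonzero multiples of $\chi_\alpha$ and $\chi_{\tilde\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $\{\tau:\tp E_\tau\leq(1-1/n)\tau\}$, $n\geq2$, are closed in $J$ by weak continuity. Their union is not meagre, so one of them contains an interval. After shrinking $J$, there is $\vartheta\in(0,1)$ such that $\tp E_\tau\leq\vartheta\tau$ on $J$.

For two families in $\mathcal A$, write $v\equiv v'$ if $v_\tau=v'_\tau$ on $(\vartheta\tau,\infty)$ for every $\tau\in J$. This relation is preserved by $a\mapsto a^-$, by multiplication by scalar functions of $\tau$, by convolution with elements of top at most $1$, and by differentiation of weakly smooth families. With $u=f_\tau$ and $\tilde u=\tilde f_\tau$, we have
\begin{equation}\label{eq:rel}
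\mu u\equiv k\tilde\mu\tilde u,\qquad\mu^-u^-\equiv k\tilde\mu^-\tilde u^-.
\end{equation}

\emph{Step 1: eliminating $\tilde u$.}
Since $\tp(\tilde\mu\tilde u)=\tau$, testing the first relation expresses $k$ locally as a quotient of smooth functions with nonzero denominator. So $k$ is smooth. Let $\omega=k'/k$. Differentiation gives
\[
P\mu u^-\equiv\omega k\tilde\mu\tilde u+kP\tilde\mu\tilde u^-.
\]
Multiply by $\tilde\mu^-$ and use both relations \eqref{eq:rel}. We obtain
\begin{equation}\label{eq:AB}
PAu^-\equiv\omega Bu,\qquad A=\mu\tilde\mu^--\mu^-\tilde\mu,\qquad B=\mu\tilde\mu^-.
\end{equation}
The elements $A$ and $B$ do not depend on $\tau$, and $\tp A\leq\tp B=1$.

\emph{Step 2: the case where $\omega$ has a zero.}
At this zero, \eqref{eq:AB} and \eqref{eq:titch} give $\tp A\leq\vartheta$. Then $\omega Bu\equiv0$, so $\omega=0$ on $J$ and $k$ is constant. By Lemma~\ref{lem:prop}, $\tilde\mu=c\mu$ near $1$, and $c\neq0$ since $\tp\tilde\mu=1$. Now \eqref{eq:rel} shows that $\mu(u-ck\tilde u)$ has top less than $\tau$. By \eqref{eq:titch}, so does $u-ck\tilde u$. This is (i).

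\emph{Step 3: a differential equation when $\omega$ has no zero.}
In this case \eqref{eq:AB} forces $\tp A=1$. With $w=1/\omega$, we have
\begin{equation}\label{eq:w}
wPAu^-\equiv Bu,\qquad wP^-A^-u^{--}\equiv B^-u^-.
\end{equation}
Differentiating the first relation gives
\[
w'PAu^-+wPAP^-u^{--}\equiv PBu^-.
\]
Multiply by $A^-$ and use the second relation:
\[
\big(w'AA^-+AB^--A^-B\big)Pu^-\equiv0.
\]
By \eqref{eq:titch}, the bracket has top at most $\vartheta$ for every $\tau$. Since $\tp(AA^-)=1$, comparing two values of $\tau$ shows that $w'$ is a constant $w_1$. Put $a=B-w_1PA$. As $P^-=P-\delta_1$, the bracket equals $a^-A-aA^-$. Lemma~\ref{lem:prop} gives a constant $w_0$ such that
\[
B=w_1PA+w_0A\quad\text{on }(\sqrt\vartheta,\infty).
\]
Insert this in \eqref{eq:w}, cancel $A$ by \eqref{eq:titch}, and use \eqref{eq:P}. For every $\tau\in J$,
\begin{equation}\label{eq:ode}
\partial_r\big((w_1r-w(\tau))\,u\big)=w_0u\quad\text{on }(\sqrt\vartheta\,\tau,\infty).
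\end{equation}

\emph{Step 4: solving the equation.}
If $w_1\tau\neq w(\tau)$, then \eqref{eq:ode} is a regular linear differential equation near $r=\tau$. Its solution $u$ vanishes for $r>\tau$, hence near $\tau$, which contradicts $\tp u=\tau$. So $w(\tau)=w_1\tau$ and $w_1\neq0$. With $y=r-\tau$ and $\alpha=w_0/w_1$, equation \eqref{eq:ode} becomes
\[
\partial_y(yf)=\alpha f\quad\text{near }0.
\]
To the left of $0$, this gives $f=c|y|^{\alpha-1}\dd y$. If $c=0$, then $f$ is a nonzero multiple of $\delta_0$ near $0$, and $\alpha=0$. If $c\neq0$, local finiteness of $f$ forces $\alpha>0$. Then $\chi_\alpha$ solves the same equation, and hence so does $f(\{0\})\delta_0$, which gives $f(\{0\})=0$. In both cases $f$ is a nonzero multiple of $\chi_\alpha$ near $0$.

Exchanging the two terms of $E_\tau$ replaces $\omega$ by $-\omega$. So $\tilde f$ is likewise a nonzero multiple of some $\chi_{\tilde\alpha}$ near $0$. Call the two coefficients $c$ and $\tilde c$. By \eqref{eq:hom} and \eqref{eq:rel},
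\[
c\,\mu b_\alpha-\tilde c\,k(\tau)\tau^{\tilde\alpha-\alpha}\,\tilde\mu b_{\tilde\alpha}
\]
vanishes near $1$ for every $\tau$. Since $\tilde\mu b_{\tilde\alpha}$ has top $1$, the function $k(\tau)\tau^{\tilde\alpha-\alpha}$ is constant. Finally $\alpha\neq\tilde\alpha$ because $\omega\neq0$. This is (ii).
\end{proof}

The previous lemma describes only a neighborhood of the top. The next one follows the cancellation to the point where it stops.

\begin{lemma}\label{lem:edge}
There are a subinterval $J'\subset J$ and constants $x_*\in[0,1]$, $y_*\in[-\infty,0]$ such that
\begin{equation}\label{eq:edge}
\tp E_\tau=\max(x_*\tau,\ \tau+y_*)
\end{equation}
on a residual subset of $J'$, and such that, if $x_*<1$, one of the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $k$ is constant on $J'$. For some $c\neq0$, $\tilde\mu=c\mu$ on $(x_*,\infty)$ and $f=ck\tilde f$ on $(y_*,\infty)$.
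\item The function $k$ is not constant on $J'$, and $f$ is a multiple of some $\chi_\alpha$ on $(y_*,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tp E_\tau=\tau$ on a residual set, take $x_*=1$ and $y_*=0$. Otherwise, pass to the subinterval given by Lemma~\ref{lem:cancel}.

In its case (i), write
\[
E_\tau=k(c\mu-\tilde\mu)\tilde f_\tau+\mu\,(f-ck\tilde f)_\tau.
\]
Let $x_*=\tp(c\mu-\tilde\mu)$ and $y_*=\sup\supp(f-ck\tilde f)<0$. By \eqref{eq:titch}, the two terms have tops $x_*\tau$ and $\max(\tau+y_*,0)$. These are equal and nonzero for at most one $\tau$, which proves \eqref{eq:edge}.

In its case (ii), write $f=c\chi_\alpha+g$ and $\tilde f=\tilde c\chi_{\tilde\alpha}+\tilde g$, where $g$ and $\tilde g$ vanish near $0$. By \eqref{eq:hom},
\[
E_\tau=\tau^\alpha\delta_\tau\nu+E'_\tau,\qquad
\nu=c\,\mu b_\alpha-C\tilde c\,\tilde\mu b_{\tilde\alpha},\qquad
E'_\tau=\mu g_\tau-k\tilde\mu\tilde g_\tau.
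\]
Let $x_*=\tp\nu$, and let $y_*<0$ be the larger of $\sup\supp g$ and $\sup\supp\tilde g$. As above, it suffices to show that $\tp E'_\tau=\max(\tau+y_*,0)$ on a residual subset of a subinterval.

Shrink the interval so that $\tau+y_*$ has constant sign. If it is negative, then $E'_\tau=0$. If it is positive and the two suprema differ, the claim follows from \eqref{eq:titch}. In the remaining case, $g(\cdot+y_*)$ and $\tilde g(\cdot+y_*)$ are profiles. If the claim failed, Lemma~\ref{lem:cancel} would apply to them in the variable $\tau+y_*$. It would give $k(\tau)=C'(\tau+y_*)^s$ on a subinterval, for some $s\in\R$. Taking logarithmic derivatives, we would have
\[
\frac{\alpha-\tilde\alpha}{\tau}=\frac{s}{\tau+y_*}
\]
on that subinterval. This is impossible, since $\alpha\neq\tilde\alpha$ and $y_*\neq0$.
\end{proof}

\subsection{Separation of the clusters}

Consider the two models of Theorem~\ref{th:main}. By \eqref{eq:reduced}, we may replace each chord law by $x^{-\beta}\mu\in\mathcal A$ and take $\beta=0$. This does not affect proportionality of chord laws.

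\begin{proposition}\label{prop:local}
We have $\tilde N=N$. Every interval $I\subset[0,T]$ contains a subinterval on which, for some permutation $\pi$, some constants $c_i>0$ and every $i$,
\begin{equation}\label{eq:match}
\begin{gathered}
\tilde G_{\pi(i)}(t)=G_i(t),\qquad
\kappa_i(t)\psi_i(t)=c_i\,\tilde\kappa_{\pi(i)}(t)\tilde\psi_{\pi(i)}(t),\\
\tilde\mu_{\pi(i)}=c_i\mu_i\quad\text{on }(\rmin/R_i(t),1].
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
We take $I$ open and shrink it finitely many times.

\emph{Step 1: profiles.}
By admissibility, we may assume that no growth rate of either model vanishes on $\bar I$. For each cluster, $R$ is then strictly monotone on $\bar I$. Let $t_*$ be the endpoint where it is largest, and let $f$ be the translate of $\psi(t_*)$ by $-R(t_*)$. Then $f$ is a profile, and \eqref{eq:char} gives $\psi(t)=f_{R(t)}$ on $(\rmin,\infty)$ for $t\in I$. Since $\tp\mu=1$, the contribution of the cluster to the CLD equals $\kappa(t)\mu f_{R(t)}$ on $(\rmin,\infty)$.

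\emph{Step 2: groups.}
Consider the ratios $G_i/\tilde G_j$ one after the other. Whenever one is constant on a subinterval, pass to that subinterval. At the end, each ratio is constant either on $I$ or on no subinterval. By admissibility, a rate of one model is proportional to at most one rate of the other. The $N+\tilde N$ clusters thus split into \emph{groups}: pairs with proportional rates, containing one cluster of each model, and singletons. Rates from different groups are proportional on no subinterval.

For a group $\Gamma$, let $E_\Gamma(t)\in\mathcal A$ be the sum of its contributions $\kappa(t)\mu f_{R(t)}$, with a minus sign for the second model. Equality of the CLDs means that
\begin{equation}\label{eq:sum}
\tp\sum_\Gamma E_\Gamma(t)\leq\rmin,\qquad t\in I.
\end{equation}

\emph{Step 3: the top of each group.}
We shrink $I$ so that, for each group, $\tp E_\Gamma$ agrees on a residual set with a continuous function $e_\Gamma$. There are three cases.
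\begin{itemize}
\item For a singleton, $e_\Gamma$ is the top $R$ of its PSD.
\item For a pair whose tops $R$ and $\tilde R$ differ at some time, shrink $I$ so that one of them is the larger throughout. That one is $e_\Gamma$.
\item For a pair with $R=\tilde R$ on $I$, apply Lemma~\ref{lem:edge} in the variable $\tau=R(t)$, with $k=\tilde\kappa/\kappa$. This gives $e_\Gamma=\max(x_*R,R+y_*)$. Shrink $I$ so that the same expression realizes the maximum throughout.
\end{itemize}
In every case, either $e_\Gamma$ is identically zero, or its derivative is a nonzero constant multiple of a growth rate of $\Gamma$.

\emph{Step 4: different groups do not cancel.}
By Step 2, two of the functions $e_\Gamma$ that are not identically zero cannot agree on a subinterval. After shrinking $I$, they are pairwise different at every time. The left-hand side of \eqref{eq:sum} then equals $\max_\Gamma e_\Gamma(t)$ on a residual set, which is dense by Baire's theorem. By continuity, $e_\Gamma\leq\rmin$ on $I$ for every group.

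This excludes the first two cases of Step 3. So every group is a pair with $R=\tilde R$. Hence $\tilde N=N$, the two rates in each pair are equal, and
\[
x_*\leq\rmin/R(t)<1,\qquad R(t)+y_*\leq\rmin,\qquad t\in I.
\]
In alternative (ii) of Lemma~\ref{lem:edge}, the cluster of the first model would be self-similar on $I$, and $\tilde\kappa/\kappa$ would not be constant. This contradicts both (a) and (b). So alternative (i) holds, and the last two inequalities turn it into \eqref{eq:match}. The constants are positive because the chord laws are nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For a permutation $\pi$, let $T_\pi$ be the set of times at which \eqref{eq:match} holds for every $i$, with some $c_i>0$. Given $\pi$, the constants $c_i$ are fixed by the chord laws near $1$, so they do not depend on $t\in T_\pi$. The rates, the gains and the $R_i$ are continuous, and the PSDs are vaguely continuous. Hence $T_\pi$ is closed. By Proposition~\ref{prop:local}, the finite union of these sets is dense, so it equals $[0,T]$.

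Suppose that $t\in T_\pi\cap T_{\pi'}$ with $\pi\neq\pi'$. Then $\pi(i)=\pi'(j)$ for some $i\neq j$. By \eqref{eq:match}, clusters $i$ and $j$ have chord laws proportional near $1$, and at time $t$ they have equal rates and proportional PSDs. This contradicts their being distinct. The sets $T_\pi$ are therefore disjoint. By connectedness one of them is $[0,T]$, and we relabel so that $\pi$ is the identity.

We now have $\tilde G_i=G_i$, the stated relation between the chord laws, and
\[
\tilde\psi_i(t)=a_i(t)\psi_i(t),\qquad a_i(t)=\frac{\kappa_i(t)}{c_i\tilde\kappa_i(t)}.
\]
Near any given time, choose $\varphi$ such that the quantity \eqref{eq:char} for $\psi_i$ is a nonzero constant. It is also constant for $\tilde\psi_i$, which has the same growth rate. So $a_i$ is locally constant, hence constant on $[0,T]$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Ag15} O.~S. Agimelen, P.~Hamilton, I.~Haley, A.~Nordon, M.~Vasile, J.~Sefcik, and A.~J. Mulholland. Estimation of particle size distribution and aspect ratio of non-spherical particles from chord length distribution. \emph{Chem. Eng. Sci.}, 123:629--640, 2015.

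\bibitem{Ag16} O.~S. Agimelen et al. Integration of in situ imaging and chord length distribution measurements for estimation of particle size and shape. \emph{Chem. Eng. Sci.}, 144:87--100, 2016.

\bibitem{AlM} H.~Al-Mahayni et al. Mechanistic modeling of mRNA precipitation in batch and continuous operation via population balance models (PBMs). arXiv:2611.38367, 2026.

\bibitem{BH} R.~Beran and P.~Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.}, 20:1970--1984, 1992.

\bibitem{BJS} S.~Brenner Miguel, J.~Johannes, and M.~Siebel. Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423, 2023.

\bibitem{BASG} L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P. Gauthier. Luenberger observers for infinite-dimensional systems, back and forth nudging, and application to a crystallization process. \emph{SIAM J. Control Optim.}, 59:857--886, 2021.

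\bibitem{BS20} L.~Brivadis and L.~Sacchelli. New inversion methods for the single/multi-shape CLD-to-PSD problem with spheroid particles. arXiv:2012.08287, 2020.

\bibitem{BS21} L.~Brivadis and L.~Sacchelli. Approximate observability and back and forth observer of a PDE model of crystallisation process. arXiv:2103.11656, 2021.

\bibitem{GLL} \'E.~Gassiat, S.~Le Corff, and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. arXiv:2006.14226, 2020.

\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.

\bibitem{Iri} R.~Irizarry, A.~Chen, R.~Crawford, L.~Codan, and J.~Schoell. Data-driven model and model paradigm to predict 1D and 2D particle size distribution from measured chord-length distribution. \emph{Chem. Eng. Sci.}, 164:202--218, 2017.

\bibitem{LW} M.~Li and D.~Wilkinson. Determination of non-spherical particle size distribution from chord length measurements. Part 1: Theoretical analysis. \emph{Chem. Eng. Sci.}, 60:3251--3265, 2005.

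\bibitem{Mik} J.~Mikusi\'nski. \emph{Operational Calculus}. Pergamon Press, 1959.

\bibitem{Str} R.~S. Strichartz. Radon inversion---variations on a theme. \emph{Amer. Math. Monthly}, 89:377--384, 420--423, 1982.

\bibitem{JJV} T.~van der Jagt, G.~Jongbloed, and M.~Vittorietti. Stereological determination of particle size distributions for similar convex bodies. arXiv:2305.02856, 2023.

\bibitem{WHM} J.~Worlitschek, T.~Hocker, and M.~Mazzotti. Restoration of PSD from chord length distribution data using the method of projections onto convex sets. \emph{Part. Part. Syst. Charact.}, 22:81--98, 2005.

\bibitem{XLTK} G.~Xu, H.~Liu, L.~Tong, and T.~Kailath. A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.}, 43:2982--2993, 1995.

\bibitem{ZWEA} S.~Zeng, S.~Waldherr, C.~Ebenbauer, and F.~Allg\"ower. Ensemble observability of linear systems. arXiv:1507.01841, 2015.

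\end{thebibliography}

\end{document}
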